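# Sharp Berry–Esseen Rates for Efficient Estimation in the Periodic Fractional AR(1) Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast an estimator can approach the efficient normal limit in a first-order autoregression with fixed period $T\ge2$, coefficients in $(-1,1)$, and fractional Gaussian noise of unknown Hurst index $H\in(0,1)$. Locally uniformly in the coefficients, the best possible Kolmogorov error is of order $n^{-\min(2H,\,1/2,\,4-4H)}$. The lower bound holds for every estimator, and a likelihood estimator attains it. The classical rate $n^{-1/2}$ is therefore available exactly when $1/4\le H\le7/8$. For a process started at zero, normalizing by the exact Fisher information changes the optimal exponent to $\min(4H,1/2,4-4H)$. Normalizing the likelihood estimator by its observed information gives an error $O(n^{-1/2})$ for every $H$.

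## 1 Introduction

Hydrological, climatic and financial records often combine a seasonal pattern with dependence over long time spans. A simple model with both features is the periodic fractional autoregression PFAR(1),

$$X_t=\phi(t)X_{t-1}+\epsilon_t,\qquad \phi(t+T)=\phi(t),\tag{1}$$

where $(\epsilon_t)$ is fractional Gaussian noise (fGn). Cai and Shang [1] propose a one-step estimator for this model, based on the sums over complete cycles. They state that it is asymptotically normal and attains Hájek's efficiency bound. Their application has $\hat H=0.95$, and they also suggest the model for rough volatility, where $H$ is small. We ask how far a statement of efficient asymptotic normality can be made quantitative, allowing any estimator that uses the complete record.

There are three contributions. First, we find the best possible rate of normal approximation for the limiting and the exact Fisher information (Theorems 3.5 and 4.3). Second, for $H\notin[1/4,7/8]$ and nondegenerate linear functionals, we show that every estimator falls short of the efficient coverage probability at the same slow rate (Theorem 4.4). Third, we show that the observed information restores the classical rate.

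| Normalization | Kolmogorov error | Status |
|---|---|---|
| Limiting Fisher information | $n^{-\min(2H,\,1/2,\,4-4H)}$ | optimal over all estimators |
| Exact Fisher information ($X_0=0$) | $n^{-\min(4H,\,1/2,\,4-4H)}$ | optimal over all estimators |
| Observed information | $O(n^{-1/2})$ | attained |

For constant coefficients, efficient estimation is developed in [2, 3, 4], and general likelihood theory for stationary Gaussian series in [5, 6]. The closest quantitative result is that of Lieberman, Rousseau and Zucker [7]. They obtain Edgeworth expansions in powers of $n^{-1/2}$ for the maximum likelihood estimator in scalar stationary Gaussian long-memory models. Our results show that this scale fails once periodic coefficients are allowed. Berry–Esseen rates that depend on $H$ are known for quadratic variations and moment estimators [8, 9, 10], but they describe particular statistics. The slow rates found here cannot be removed by changing the estimator.

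The cause is that a periodic coefficient couples frequency zero, where the noise spectrum is singular, to the seasonal frequencies. For small $H$, the Fisher information then converges slowly. For $H$ near either endpoint, the observed information concentrates slowly. This is related to fractional cointegration, where normal limits become mixed normal once the memory gap exceeds $1/2$ [11]. Here the gap is $|H-1/2|$.

Several ideas are borrowed. Bounding all estimators through expansions of Neyman–Pearson tests is Pfanzagl's method [12]. Stein's identity was applied to studentized autoregressive estimators by Weng and Woodroofe [13], whose expansions hold after averaging over the parameter. We combine it with Gaussian integration by parts, as in [14]. The case for observed information goes back to Efron and Hinkley [15], and the comparison of Toeplitz matrices in Section 2.2 follows the approach of Dahlhaus [16].

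Section 2 contains notation and matrix estimates. Section 3 constructs the estimator and gives the upper bounds, and Section 4 gives the lower bounds. Section 5 illustrates the results and Section 6 concludes. The proofs are collected in the Appendices.

## 2 Preliminaries

### 2.1 The Process, Notations and Assumptions

The noise has autocovariance $\rho(j)=\frac12(|j+1|^{2H}-2|j|^{2H}+|j-1|^{2H})$. The following assumptions hold throughout.

$\mathcal A_0$: The period $T\ge2$ is fixed and known, and $\theta=(\phi(1),\dots,\phi(T),H)$ lies in $\Theta=(-1,1)^T\times(0,1)$.

$\mathcal A_1$: We observe $X_0,\dots,X_n$. Either **(S)** $X$ is the causal, periodically stationary solution of (1), as in [1], or **(Z)** $X_0=0$.

**Notation.** Put $\delta=n^{-1/2}$, $a=|2H-1|$, $\omega=\max_u|\phi(u)|$ and

$$\kappa(H)=\min(2H,\tfrac12,4-4H),\qquad \kappa^*(H)=\min(4H,\tfrac12,4-4H)=\min(\tfrac12,2-2a).$$

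Vectors in $\mathbb R^T$ are identified with periodic sequences. We write $\int g=\frac1{2\pi}\int_{-\pi}^{\pi}g(\lambda)\,d\lambda$, and $\Phi$ for the standard normal distribution function. The operator, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$. Estimates hold for large $n$ and, unless stated otherwise, uniformly on compact subsets of $\Theta$. "With high probability" (w.h.p.) means with probability at least $1-C/n$.

For an estimator $\tilde\theta_n$ and a positive definite matrix function $\mathcal F$, the Kolmogorov error is

$$\Delta_n(\tilde\theta_n,\theta;\mathcal F)=\sup_{w\ne0,\;x\in\mathbb R}\Big|P_\theta\Big(\sqrt n\,w^\top(\tilde\theta_n-\theta)\le x\sqrt{w^\top\mathcal F(\theta)^{-1}w}\Big)-\Phi(x)\Big|.$$

### 2.2 Properties of the Matrices $\Omega$ and $\Omega^{-1}$

We have $\rho(j)=\int e^{ij\lambda}f$, where

$$f(\lambda)=f_H(\lambda)=2\Gamma(2H+1)\sin(\pi H)(1-\cos\lambda)\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-2H-1}.$$

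Separating the term $j=0$ gives, for $0<|\lambda|\le\pi$,

$$f\asymp|\lambda|^{1-2H},\qquad |\partial_\lambda^l\partial_H^kf|\le C_{k,l}|\lambda|^{-l}(1+|\log|\lambda||)^kf.\tag{2}$$

Let $r(j)$ be the Fourier coefficients of $1/f$. A smooth cutoff at $|\lambda|=1/j$ and two integrations by parts give, for $j\ge2$,

$$|\rho(j)|\le Cj^{2H-2},\qquad|\partial_H\rho(j)|\le Cj^{2H-2}\log j,\qquad|r(j)|\le Cj^{-2H}.\tag{3}$$

Let $e_\lambda=(e^{it\lambda})_{1\le t\le n}$, and let $\mathcal T(g)=\int e_\lambda e_\lambda^*\,g$ be the Toeplitz matrix of $g$. Define

$$\Omega=\mathcal T(f),\quad L=\Omega^{1/2},\quad R_k=L^{-1}(\partial_H^k\Omega)L^{-1},\quad\mathcal D=\mathcal T(1/f)-\Omega^{-1},\quad d_n(\lambda)=e_\lambda^*\mathcal De_\lambda.$$

**Lemma 2.1.**

(i) We have $\mathcal D\succeq0$, $d_n(\lambda)\le C(|\lambda|+1/n)^{2H-2}$ on $[-\pi,\pi]$, and $\operatorname{tr}(\mathcal D\Omega)\le C\log n$. If $H\le1/4$, then $\operatorname{tr}\mathcal D\ge cn^{1-2H}$.

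(ii) For fixed $k$ and $1\le q<\infty$, we have $\|R_k\|\le C\log^kn$ and $\|R_k\|_{S_q}\le Cn^{1/q}$. If $|H'-H|\le1/\log n$, then $c\,\Omega(H)\preceq\Omega(H')\preceq C\,\Omega(H)$.

(iii) If $\|G\|\le1$ and $M=L^{-1}GL$, then

$$\|M\|\le Cn^{a/2},\qquad\|M\|_F+\|R_1M\|_F+\|MR_1\|_F\le C\sqrt n,\qquad\|M\|_{S_4}^4\le C(n^{2a}+n^{4/3}).$$

### 2.3 The Regressors and the Fisher Information

Let $\xi=L^{-1}(\epsilon_1,\dots,\epsilon_n)^\top$, which is a standard normal vector. Let $B$ be the backward shift, and let $D_v$ be multiplication by $v\in\mathbb R^T$. Put

$$G_v=D_vB(\mathrm{Id}-D_\phi B)^{-1},\qquad M_v=L^{-1}G_vL.$$

The $n\times n$ matrix $G_v$ is strictly lower triangular. It has bounded norm, and so do its derivatives in $\phi$. The regressor $Y_v=(v(t)X_{t-1})_{1\le t\le n}$ satisfies

$$L^{-1}Y_v=M_v\xi+X_0g_v,\qquad|g_v|\le C|v|.\tag{4}$$

Indeed, the coefficient of $X_0$ in $X_{t-1}$ is at most $\omega^{t-1}$ in modulus, and $(\Omega^{-1})_{tt}\le\int1/f$.

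Write $M_1,\dots,M_T$ for the matrices $M_v$ of the coordinate vectors, and put $M_{T+1}=R_1/2$. Under (Z), the normalized score has coordinates

$$S_j=\delta(\xi^\top M_j\xi-\operatorname{tr}M_j).$$

Its covariance $\mathcal I_n(\theta)$ is the exact Fisher information per observation under (Z). For $h=(v,s)\in\mathbb R^T\times\mathbb R$,

$$n\,h^\top\mathcal I_nh=\|M_v\|_F^2+2s\operatorname{tr}(R_1M_v)+\tfrac12s^2\operatorname{tr}R_1^2.\tag{5}$$

Let $\nu_k=2\pi k/T$. Acting on two-sided sequences, $G_v$ maps $e^{it\lambda}$ to $\sum_{k=0}^{T-1}c_k(\lambda)e^{it(\lambda+\nu_k)}$. The $c_k$ are linear in $v$ and analytic in $(\lambda,\phi)$. Define the limiting information $\mathcal I(\theta)$ by

$$h^\top\mathcal Ih=\frac12\int\big(2\operatorname{Re}c_0+s\,\partial_H\log f\big)^2+\sum_{k\ne0}\int|c_k(\lambda)|^2\frac{f(\lambda)}{f(\lambda+\nu_k)}.\tag{6}$$

This matrix is smooth in $\theta$ and analytic in $\phi$. It is also positive definite. If (6) vanishes, then $s=0$ because $\partial_H\log f$ is unbounded, so all $c_k$ vanish and $v=0$.

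Let $m$ be the periodic solution of $m(t)=\phi(t)m(t-1)+1$. For $H<1/2$, call $v$ **neutral** if it is a multiple of $(1-\phi(t))_t$. For $H>1/2$, call $v$ **neutral** if $v(t)m(t-1)$ is constant. Since $T\ge2$, the neutral vectors form a proper subspace. When $\phi$ is constant, they are exactly the constant vectors.

**Lemma 2.2.** If $H\ne1/2$ and $v$ is not neutral, then $\|M_v\|\ge cn^{a/2}$, uniformly near $(\theta,v)$.

**Proposition 2.3.** For bounded $h=(v,s)$,

$$h^\top\mathcal I_nh=h^\top\mathcal Ih-\beta_n(v)+o(\delta),\qquad0\le\beta_n(v)\le C(n^{-2H}+n^{-2/3}).$$

If $H\le1/4$ and $v$ is not neutral, then $\beta_n(v)\ge cn^{-2H}$, locally uniformly among such $(\theta,v)$.

**Remark 1.** Under (Z), $L^{-1}(X_1,\dots,X_n)^\top=(\mathrm{Id}+M_\phi)\xi$, and (S) adds a term bounded in $L^2$. The vector $v=\phi$ is neutral only when it is constant. For nonconstant $\phi$ and $H\ne1/2$, the largest eigenvalue of $\Omega^{-1}\operatorname{Cov}(X)$ is therefore of order $n^a$, contrary to the bound stated in [1, Lemma 3.5]. Our proofs use no result of [1].

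## 3 A Likelihood Estimator for PFAR(1) Models

### 3.1 Construction of the Estimator

Let $k_n=T\lceil e^{\sqrt{\log n}}\rceil$. This grows faster than every power of $\log n$ and more slowly than every power of $n$. Put $\hat\Gamma(k)=n^{-1}\sum_{t=1}^{n-k}X_tX_{t+k}$ and

$$\bar H_n=\begin{cases}1/2,&|\hat\Gamma(k_n)|\le k_n^{-3},\\[2pt]1+\frac12\log_2|\hat\Gamma(2k_n)/\hat\Gamma(k_n)|,&\text{otherwise.}\end{cases}$$

With residuals $\epsilon(\phi)=(X_t-\phi(t)X_{t-1})_{1\le t\le n}$, let

$$\ell_n(\theta)=-\tfrac12\log\det\Omega(H)-\tfrac12\epsilon(\phi)^\top\Omega(H)^{-1}\epsilon(\phi).$$

Under (Z) this is the exact log-likelihood, up to a constant. Let $\hat\theta_n$ maximize $\ell_n$ over $[-1,1]^T\times[\bar H_n-k_n^{-1/2},\bar H_n+k_n^{-1/2}]$. If the last interval is not contained in $(0,1)$, give $\hat\theta_n$ a fixed value in $\Theta$. Put

$$J=-n^{-1}\nabla^2\ell_n(\theta),\qquad\hat J=-n^{-1}\nabla^2\ell_n(\hat\theta_n).$$

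### 3.2 Asymptotic Results

**Lemma 3.1.** With high probability, $|\bar H_n-H|\le C/k_n$.

Under (S), $X_0$ is a linear combination of $\xi$ and one further independent standard normal variable $\xi_0$. Call a constant plus a quadratic form in $(\xi_0,\xi)$ a *quadratic*. Write $O_*(x)$ for a variable whose $L^p$ norm is $O(x)$ for every finite $p$. Define

$$\mathcal L_j=\delta\,(M_j\xi)^\top\nabla_\xi.$$

Gaussian integration by parts gives $E[S_jF]=E[\mathcal L_jF]$. The next lemma is the key to the upper bounds. It shows that $J$ is nearly constant along the vector fields $\mathcal L_j$, even when its fluctuations are much larger than $\delta$.

**Lemma 3.2.** We have $\|EJ-\mathcal I_n\|\le C\delta$ and $E\|J-\mathcal I_n\|^2\le C(n^{2a-2}+n^{-2/3})$. Moreover,

$$\mathcal L_jS_k=J_{jk}+O_*(\delta),\qquad\mathcal L_iJ_{jk}=O_*(\delta).$$

Fix a smooth cutoff $0\le\chi\le1$ with compact support in the positive definite matrices, equal to one near all values of $\mathcal I$ on the compact parameter set considered. Then $\chi(J)=1$ w.h.p. For a unit vector $w$, put $V=w^\top J^{-1}w$ and $\hat V=w^\top\hat J^{-1}w$.

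**Lemma 3.3.** With high probability, $\nabla\ell_n(\hat\theta_n)=0$ and $|\hat\theta_n-\theta|\le\delta\log^Cn$. For each choice $\tilde V\in\{V,\hat V\}$, w.h.p.,

$$\frac{\sqrt n\,w^\top(\hat\theta_n-\theta)}{\sqrt{\tilde V}}=\frac{w^\top J^{-1}S}{\sqrt V}+\delta\mathcal R+O(\delta^2\log^Cn).$$

Here $\mathcal R$ is a fixed polynomial in finitely many quadratics of size $O_*(1)$, with coefficients smooth in $(J,w)$.

**Proposition 3.4.** Uniformly in $x\in\mathbb R$ and unit vectors $w$,

$$P_\theta\big(\sqrt n\,w^\top(\hat\theta_n-\theta)\le x\big)=E_\theta\big[\chi(J)\Phi(x/\sqrt V)\big]+O(\delta).$$

**Theorem 3.5.** Under $\mathcal A_0$ and $\mathcal A_1$, uniformly on compact subsets of $\Theta$,

$$\Delta_n(\hat\theta_n,\theta;\mathcal I)\le Cn^{-\kappa(H)},\qquad\Delta_n(\hat\theta_n,\theta;\mathcal I_n)\le Cn^{-\kappa^*(H)},$$

and

$$\sup_{w\ne0,\;x}\bigg|P_\theta\bigg(\frac{\sqrt n\,w^\top(\hat\theta_n-\theta)}{(w^\top\hat J^{-1}w)^{1/2}}\le x\bigg)-\Phi(x)\bigg|\le Cn^{-1/2}.\tag{7}$$

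The ratio in (7) may be defined arbitrarily when $\hat J$ is not positive definite.

## 4 Lower Bounds for All Estimators

### 4.1 Two Auxiliary Results

**Lemma 4.1.** Consider a sequence of pairs $P_i=N(0,\Sigma_i)$, $i=0,1$, with densities $p_i$. Let $\mu_k$ be the eigenvalues of $\mathrm{Id}-\Sigma_1^{-1}\Sigma_0$, and put

$$j_0=2\,\mathrm{KL}(P_0\|P_1),\qquad j_1=2\,\mathrm{KL}(P_1\|P_0),\qquad Q_4=\sum_k\mu_k^4.$$

Suppose that $j_0,j_1\to1$ and $\max_k|\mu_k|\to0$. For $y=\pm1$, let $b(y)$ be the Lebesgue integral of $\min(e^{y/2}p_0,e^{-y/2}p_1)$. Then

$$b(y)=b_0(y)+c_*\Big\{\frac{2-j_0-j_1}4-\frac{y(j_1-j_0)}2+\frac{Q_4}{32}\Big\}+o\big(|j_0-1|+|j_1-1|+Q_4\big),$$

where $b_0(y)=e^{y/2}\Phi(-y-\frac12)+e^{-y/2}\Phi(y-\frac12)$ and $c_*=e^{-5/8}/\sqrt{2\pi}$.

**Lemma 4.2.** Let $N=n+T\lceil\log^2n\rceil$. The law of $(X_{N-n},\dots,X_N)$ under (Z) is within $o(1/n)$, in total variation, of the law of $(X_0,\dots,X_n)$ under (S).

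### 4.2 Main Results

**Theorem 4.3.** Assume $\mathcal A_0$ and $\mathcal A_1$. Fix $H\in(0,1)$ and a compact set $\mathcal U\subset(-1,1)^T$ with nonempty interior. Then, with the infimum over all estimators, including randomized ones,

$$\inf_{\tilde\theta_n}\sup_{\phi\in\mathcal U}\Delta_n\big(\tilde\theta_n,(\phi,H);\mathcal I\big)\asymp n^{-\min(2H,\,1/2,\,4-4H)}.$$

Under (Z), we also have

$$\inf_{\tilde\theta_n}\sup_{\phi\in\mathcal U}\Delta_n\big(\tilde\theta_n,(\phi,H);\mathcal I_n\big)\asymp n^{-\min(4H,\,1/2,\,4-4H)}.$$

Both orders are attained by $\hat\theta_n$, which uses neither $H$ nor $\mathcal U$.

Theorem 4.3 measures distance from the efficient normal law. The next result shows that the slow rates also reflect a loss of precision. Let $\sigma(\theta)^2=w^\top\mathcal I(\theta)^{-1}w$, and let $\pi_n$ be uniform on the ball of radius $1/k_n$ about $\theta_0$. For $z>0$ and an estimator $\tilde\psi_n$ of $w^\top\theta$, define the shortfall from efficient coverage by

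$$\mathcal S_n(\tilde\psi_n)=2\Phi(z)-1-\int P_\theta\big(\sqrt n\,|\tilde\psi_n-w^\top\theta|\le z\sigma(\theta)\big)\,\pi_n(d\theta).$$

**Theorem 4.4.** Assume $\mathcal A_0$ and $\mathcal A_1$, and let $\theta_0=(\phi_0,H_0)$ with $H_0\notin[1/4,7/8]$. Suppose that the first $T$ coordinates of $\mathcal I(\theta_0)^{-1}w$ do not form a neutral vector. Then, for each $z>0$,

$$\inf_{\tilde\psi_n}\mathcal S_n(\tilde\psi_n)\asymp n^{-\kappa(H_0)}.$$

Under (Z), the likelihood estimator also has the best constant: $\mathcal S_n(w^\top\hat\theta_n)/\inf_{\tilde\psi_n}\mathcal S_n(\tilde\psi_n)\to1$.

**Remark 2.** If $\phi_0$ is constant, then $\mathcal I(\theta_0)$ commutes with cyclic shifts of the seasons. The condition on $w$ then says that $(w_1,\dots,w_T)$ is not constant. So the theorem covers each coefficient $\phi(u)$ and each difference of two coefficients, even around a nonperiodic process.

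## 5 Illustration

Take $T=2$ and $\phi=0$. By (6), the direction $(1,1)$ has information $1$ for every $H$, while the direction $(1,-1)$ has information $\int f(\lambda)/f(\lambda+\pi)$. In the second case the singularities do not cancel. For small $H$, the frequencies within $1/n$ of the pole contribute a term of order $n^{-2H}$, and a sample of length $n$ cannot resolve them. For large $H$, they produce a random term of order $n^{2H-2}$ in $J$, whose variance enters the error.

The exponents for several values of $H$ are as follows. The last three values are those used in [1].

| $H$ | 0.05 | 0.1 | 0.3 | 0.6 | 0.95 |
|---|---|---|---|---|---|
| Limiting information | 0.1 | 0.2 | 0.5 | 0.5 | 0.2 |
| Exact information, under (Z) | 0.2 | 0.4 | 0.5 | 0.5 | 0.2 |
| Observed information (upper bound on the error) | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |

These are asymptotic orders. We make no claim about the constants at a given sample size.

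## 6 Conclusions

In the stable PFAR(1) model with fixed period $T\ge2$, efficient asymptotic normality holds at the rate $n^{-\kappa(H)}$, and no estimator improves on this locally uniformly. Since $\kappa(H)\to0$ at both endpoints, no single polynomial rate is valid for all $H$. Wald intervals based on the observed information nevertheless have coverage error $O(n^{-1/2})$ for each $H$.

# Appendices

Appendix 1 treats the matrices and the Fisher information, Appendix 2 the upper bounds, and Appendix 3 the lower bounds.

## Appendix 1. Proofs of the Preliminary Results

### A.1. Proof of Lemma 2.1

We begin with four elementary facts. Cauchy–Schwarz gives $|x^*y|^2\le(x^*\mathcal T(f)x)(y^*\mathcal T(1/f)y)$. Taking $x=\Omega^{-1}y$ shows that $\mathcal D\succeq0$.

Next, $|e_\lambda^*e_\mu|^2\le C\min(n^2,(|\lambda|-|\mu|)^{-2})$, and this kernel has integral $n$ in $\mu$. Splitting the integral where $|\mu|$ equals one half and twice $|\lambda|+1/n$ gives

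$$e_\lambda^*\mathcal T(f^{\pm1})e_\lambda\le Cn(|\lambda|+1/n)^{\pm(1-2H)}.\tag{8}$$

Splitting at $|\lambda|=1/n$ and using $|x^*e_\lambda|^2\le n|x|^2$ gives

$$\|\Omega\|\le Cn^{(2H-1)_+},\qquad\|\Omega^{-1}\|\le\|\mathcal T(1/f)\|\le Cn^{(1-2H)_+}.\tag{9}$$

Finally, Jensen's inequality, applied to each eigenvector of $\Omega$, gives

$$\operatorname{tr}g(\Omega)\le n\int g(f)\qquad\text{for convex }g.\tag{10}$$

**(i)** For $|\lambda|\le1/n$, the bound on $d_n$ follows from (8). For larger $|\lambda|$, use $e_\lambda^*\Omega^{-1}e_\lambda\ge2\operatorname{Re}x^*e_\lambda-x^*\Omega x$ with $x=e_\lambda/f(\lambda)$. This gives

$$f(\lambda)d_n(\lambda)\le\int_{-\pi}^{\pi}|e_\lambda^*e_\mu|^2\,\frac{(f(\mu)-f(\lambda))^2}{f(\mu)f(\lambda)}\,\frac{d\mu}{2\pi}.$$

By (2), the fraction is at most $C(|\mu|-|\lambda|)^2/\lambda^2$ when $1/2\le|\mu/\lambda|\le2$. Otherwise it is at most $C\max(|\mu/\lambda|,|\lambda/\mu|)^a$. Since $a<1$, each region contributes at most $C/|\lambda|$. This proves the bound on $d_n$, and hence $\operatorname{tr}(\mathcal D\Omega)=\int d_nf\le C\log n$.

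Now let $H\le1/4$. By (9), the eigenvalues of $\Omega$ are at least $\tau=c_0n^{2H-1}$. Let $g(x)=1/x$ for $x\ge\tau$, and $g(x)=2/\tau-x/\tau^2$ for $x<\tau$. This function is convex and lies below $1/x$. By (10),

$$\operatorname{tr}\mathcal D=n\int\frac1f-\operatorname{tr}g(\Omega)\ge n\int\Big(\frac1f-g(f)\Big).$$

The integrand is at least $1/\tau$ on $\{f\le\tau/3\}$, a set of measure at least $c/n$. Thus $\operatorname{tr}\mathcal D\ge cn^{1-2H}$.

**(ii)** Let $x_i$ be orthonormal eigenvectors of $R_k$, and put $P_i(\lambda)=|x_i^\top L^{-1}e_\lambda|^2$. Then $\int P_if=1$, and the $i$th eigenvalue is $\int P_i\,\partial_H^kf$. By (8),

$$\sum_iP_i(\lambda)=e_\lambda^*\Omega^{-1}e_\lambda\le Cn(|\lambda|+1/n)^{2H-1}.$$

Use (2) on $|\lambda|>1/n$, and use (2) together with this bound on $|\lambda|\le1/n$. Each eigenvalue is then $O(\log^kn)$. Jensen's inequality also gives

$$\|R_k\|_{S_q}^q\le\int\sum_iP_if\,|\partial_H^kf/f|^q\le Cn.$$

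The last assertion follows by integrating $|\partial_H\log(x^\top\Omega x)|\le\|R_1\|$.

**(iii)** By (9), one of $L,L^{-1}$ has bounded norm. Call the other $L'$. Each Schatten norm of $M$ is at most a constant times that of $L'$, and (9) gives $\|L'\|\le Cn^{a/2}$.

Choose $p>2$ with $pa<2$. Then (10) gives $\|L'\|_{S_p}\le Cn^{1/p}$, and the Frobenius bounds follow from (ii) and Hölder's inequality. Finally, $\operatorname{tr}\Omega^{-2}\le\operatorname{tr}\mathcal T(1/f)^2$, so (3) gives

$$\|L'\|_{S_4}^4\le Cn\sum_{j=1}^nj^{2a-2}\le C(n^{2a}+n^{4/3}).\qquad\square$$

### A.2. Proof of Lemma 2.2

We first translate the hypothesis into a statement about the $c_k$.

For $H>1/2$, the two-sided operator $G_v$ maps the constant sequence $1$ to $(v(t)m(t-1))_t$. Hence $c_k(0)\ne0$ for some $k\ne0$.

For $H<1/2$, note that $c_k(-\nu_k)$ is the period average of $G_v(e^{-it\nu_k})$. These numbers vanish for all $k\ne0$ exactly when, for periodic $y$, the average of $G_vy$ is a fixed multiple of the average of $y$. Substituting $y=(\mathrm{Id}-D_\phi B)x$ shows that this means $v\in\mathbb R(1-\phi)$. Hence $c_k(-\nu_k)\ne0$ for some $k\ne0$.

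For any $y\in\mathbb C^n\setminus\{0\}$, we have $\|M_v\|^2\ge E|y^*G_v\epsilon|^2/(y^*\Omega y)$. Take $y=e_{\nu_l}$. Then $y^*G_v\epsilon$ differs by $O(1)$ in $L^2$ from $y^*Y_v$ under (S), and

$$E|y^*Y_v|^2=\int\Big|\sum_{k'}c_{k'}(\lambda)\,e_{\nu_l}^*e_{\lambda+\nu_{k'}}\Big|^2f(\lambda).$$

Restrict this integral to the frequencies within $1/n$ of $\nu_l-\nu_k$. There the $k$th inner product has modulus at least $n/2$, and the others are bounded.

If $H<1/2$, take $l=0$. The integral is at least $cn$, while $y^*\Omega y=n^{2H}$. If $H>1/2$, take $l=k$. The integral is at least $cn^{2H}$, while $y^*\Omega y\le Cn$ by (8). Local uniformity follows from the continuity of $c_k$. $\square$

### A.3. Proof of Proposition 2.3

We use the following counting fact. Suppose a summable function $F$ of finitely many time indices is invariant under their simultaneous shift by $T$. Its sum over indices in $[1,n]$ is $n$ times its sum per unit time, with error at most

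$$C\sum|F|\min(n,\,T+\text{diameter of the indices}),$$

where the first index runs over one period. Summability is meant in this same sense. The main terms below are evaluated by Parseval's identity, which applies because the two spectral factors lie in conjugate $L^p$ spaces. We treat the three terms of (5) in turn.

**First term.** Take $Y_v$ under (S), and define $\beta_n(v)=n^{-1}E[Y_v^\top\mathcal DY_v]\ge0$. By (4),

$$\|M_v\|_F^2=E[Y_v^\top\mathcal T(1/f)Y_v]-n\beta_n(v)+O(n^{a/2}).$$

The covariances of $Y_v$ at lag $j$ are $O(j^{2H-2})$, so their products with $r(j)$ are $O(j^{-2})$. The counting fact gives

$$E[Y_v^\top\mathcal T(1/f)Y_v]=n\sum_k\int|c_k(\lambda)|^2\frac{f(\lambda)}{f(\lambda+\nu_k)}+O(\log n).$$

**Second term.** We have $\operatorname{tr}(R_1M_v)=\operatorname{tr}((\partial_H\Omega)\Omega^{-1}G_v)$. Replacing $\Omega^{-1}$ by $\mathcal T(1/f)$ costs at most

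$$\|R_1\|\operatorname{tr}(\mathcal D\Omega)\|M_v\|\le Cn^{a/2}\log^2n=o(\sqrt n).$$

The entries of $G_v$ are periodic and decay geometrically away from the diagonal. By (3) and the counting fact, the new trace is $n\int\operatorname{Re}c_0\,\partial_H\log f+O(\log^2n)$.

**Third term.** For $|H'-H|\le n^{-1/3}$, put

$$u_n(H')=n^{-1}\operatorname{tr}\big(\Omega(H')^{-1}\partial_H\Omega(H)\big)-\int\frac{\partial_Hf_H}{f_{H'}}.$$

The same replacement and counting argument give $u_n=O(n^{-1}\log^2n)$. Lemma 2.1(ii) gives $u_n'''=O(\log^4n)$. A central difference with step $n^{-1/3}$ therefore yields

$$\int(\partial_H\log f)^2-n^{-1}\operatorname{tr}R_1^2=u_n'(H)=O(n^{-2/3}\log^4n).$$

Strict causality gives $\int c_0^2=0$, so $\int|c_0|^2=\frac12\int(2\operatorname{Re}c_0)^2$. The three main terms thus add up to (6).

**Bounds on $\beta_n$.** The spectral representation gives

$$n\beta_n(v)=\int\Big|\sum_kc_k(\lambda)\mathcal D^{1/2}e_{\lambda+\nu_k}\Big|^2f(\lambda)\le C\sum_k\int d_n(\lambda+\nu_k)f(\lambda).$$

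The term $k=0$ is $O(\log n)$. In the other terms the singularities are separated, so they are at most $C(1+\int d_n)\le C(n^{1-2H}+n^{1/3})$.

For $H\le1/4$, expand the square. Each cross term is at most $C\int\sqrt{d_n(\lambda+\nu_k)d_n(\lambda+\nu_l)}\le C$ in modulus. Keep one diagonal term with $k\ne0$ and $c_k(-\nu_k)\ne0$, which exists by A.2. The function $|c_k|^2f$ is bounded below near $-\nu_k$, and $d_n$ is bounded outside each neighbourhood of $0$. Hence

$$n\beta_n(v)\ge c\int d_n-C=c\operatorname{tr}\mathcal D-C,$$

and Lemma 2.1(i) finishes the proof. $\square$

## Appendix 2. Proofs of the Upper Bounds

Every quadratic $q$ satisfies $\|q\|_{L^p}\le(p-1)\|q\|_{L^2}$ for $p\ge2$ [17, Theorem 5.10]. Consequently $|q|\le\|q\|_{L^2}\log^2n$ w.h.p. We also use

$$\operatorname{Var}(\xi^\top A\xi)\le2\|A\|_F^2,\qquad\|(A\xi)^\top A'\xi\|_{L^2}\le\sqrt3\,\|A\|_F\|A'\|_F,\tag{11}$$

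with equality in the first bound for symmetric $A$. Since $\delta\|M_j\|_F\le C$, it follows that

$$\|\mathcal L_jq\|_{L^2}\le C\|q\|_{L^2}\qquad\text{for every quadratic }q.\tag{12}$$

### B.1. Proof of Lemma 3.1

Under (S), $X_t=\sum_{i\ge0}\alpha_{t,i}\epsilon_{t-i}$, where $\alpha_{t,i}$ is periodic in $t$, $|\alpha_{t,i}|\le\omega^i$ and $\sum_i\alpha_{t,i}=m(t)$. For $j\ge2$,

$$\rho(j)=H(2H-1)\int_{-1}^1(1-|x|)(j+x)^{2H-2}dx.$$

For $k\in\{k_n,2k_n\}$, which are multiples of $T$, this gives

$$E[X_tX_{t+k}]=H(2H-1)k^{2H-2}\big(m(t)^2+O(1/k)\big)+O(\omega^{k/2}).$$

The period average $\overline{m^2}$ is at least $1/4$, because $1\le|m(t)|+|m(t-1)|$. By (11), $\operatorname{Var}\hat\Gamma(k)\le Cn^{-1}\sum_{j\le n}j^{4H-4}\le Cn^{-c}$. Passing to (Z) changes $\hat\Gamma(k)$ by $O_*(1/n)$. Thus, w.h.p.,

$$\hat\Gamma(k)=\overline{m^2}\,H(2H-1)k^{2H-2}(1+O(1/k))+O(k^{-4}).$$

If $|\hat\Gamma(k_n)|\le k_n^{-3}$, it follows that $|2H-1|\le C/k_n$. Otherwise $\hat\Gamma(2k_n)/\hat\Gamma(k_n)=2^{2H-2}(1+O(1/k_n))$. Either case gives the claim. $\square$

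### B.2. Proof of Lemma 3.2

For $u,u'\le T$, we have $M_uM_{u'}=L^{-1}G_uG_{u'}L$, and $G_uG_{u'}$ has bounded norm. Lemma 2.1 therefore gives

$$\|M_j\|_F+\|M_jM_k\|_F\le C\sqrt n\qquad(1\le j,k\le T+1).\tag{13}$$

Define $J^\circ_{jk}=\delta^2\{(M_j\xi)^\top M_k\xi+\operatorname{tr}(M_jM_k)\}$, so that $EJ^\circ=\mathcal I_n$. Direct differentiation gives

$$\mathcal L_jS_k-J^\circ_{jk}=\delta^2\{\xi^\top M_kM_j\xi-\operatorname{tr}(M_kM_j)\},$$

$$\mathcal L_iJ^\circ_{jk}=\delta^3\{(M_jM_i\xi)^\top M_k\xi+(M_j\xi)^\top M_kM_i\xi\}.$$

Both are $O_*(\delta)$ by (11) and (13).

We now compare $J$ with $J^\circ$. With $U_u=M_u\xi+X_0g_u$ as in (4),

$$J_{uu'}=\delta^2U_u^\top U_{u'},\qquad J_{u,T+1}=\delta^2\xi^\top R_1U_u,$$

$$J_{T+1,T+1}=\delta^2\big\{\tfrac12\operatorname{tr}(R_2-R_1^2)+\xi^\top(R_1^2-\tfrac12R_2)\xi\big\}.$$

The terms containing $X_0$ are $O_*(\delta)$. After they are removed, the $T\times T$ blocks of $J$ and $J^\circ$ coincide, because $\operatorname{tr}(G_uG_{u'})=0$. The remaining entries then have equal means and, by Lemma 2.1, standard deviations $O(\delta)$.

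Hence $J-J^\circ=O_*(\delta)$, and (12) transfers the two derivative estimates to $J$. Finally, $\operatorname{Var}J^\circ_{uu'}\le2n^{-2}\|M_u\|_{S_4}^2\|M_{u'}\|_{S_4}^2$, so Lemma 2.1(iii) gives the variance bound. $\square$

### B.3. Proof of Lemma 3.3

We have $L^{-1}\epsilon(\phi')=\xi-\sum_u(\phi'(u)-\phi(u))U_u$, and $|\xi|^2+\sum_u|U_u|^2\le n\log^3n$ w.h.p. By Lemma 2.1(ii), w.h.p.,

$$\max_{1\le k\le4}\|\nabla^k\ell_n(\theta')\|\le n\log^Cn\qquad\text{for all }\phi'\in[-1,1]^T,\ |H'-H|\le1/\log n.\tag{14}$$

Also w.h.p., $|\nabla\ell_n(\theta)|\le\sqrt n\log^3n$, $J\succeq c\,\mathrm{Id}$, and the conclusion of Lemma 3.1 holds. We work on these events.

The function $\ell_n(\cdot,H)$ is quadratic, and $|\hat H_n-H|\le2k_n^{-1/2}$. Therefore

$$0\le n^{-1}\{\ell_n(\hat\theta_n)-\ell_n(\theta)\}\le-c|\hat\phi_n-\phi|^2+(\delta+k_n^{-1/2})\log^Cn.$$

It follows that $|\hat\theta_n-\theta|\le k_n^{-1/5}$. At this distance, (14) makes the cubic Taylor remainder negligible compared with the quadratic term. Using $\ell_n(\hat\theta_n)\ge\ell_n(\theta)$ again gives $|\hat\theta_n-\theta|\le\delta\log^Cn$. The maximizer is thus interior, and the gradient vanishes there.

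Put $\mathcal K=n^{-1}\nabla^3\ell_n(\theta)$. Its nonzero entries are $n^{-1}$ times expressions of the form $U_u^\top R_1U_{u'}$, $\xi^\top PU_u$ or $\xi^\top P\xi+\operatorname{tr}P'$, where $P,P'$ are polynomials in $R_1,R_2,R_3$. By Lemma 2.1 and (11), they are quadratics of size $O_*(1)$. By (4), $\delta\nabla\ell_n(\theta)=S+\delta q$, where $q_u=X_0g_u^\top\xi=O_*(1)$ and $q_{T+1}=0$.

Expanding the score equation and the Hessian, with (14) for the remainders, gives w.h.p.

$$\sqrt n(\hat\theta_n-\theta)=J^{-1}S+\delta J^{-1}\big(q+\tfrac12\mathcal K[J^{-1}S,J^{-1}S]\big)+O(\delta^2\log^Cn),$$

$$\hat J=J-\delta\mathcal K[J^{-1}S]+O(\delta^2\log^Cn).$$

The first line proves the claim for $\tilde V=V$. Inserting the second into a Taylor expansion of $\hat V^{-1/2}$ proves it for $\tilde V=\hat V$. $\square$

### B.4. Proof of Proposition 3.4 and of (7)

Put $\gamma=J^{-1}w/\sqrt V$, so that $\gamma^\top J\gamma=1$. Let $Z=\gamma^\top S+\delta\mathcal R$ and $y=xV^{-\alpha}$, where $\alpha\in\{0,1/2\}$. Write $\chi=\chi(J)$. We claim that, uniformly in $x$,

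$$E\big[\chi\,(\mathbf 1\{Z\le y\}-\Phi(y))\big]=O(\delta).\tag{15}$$

The function $F(z,y)=\{\Phi(z\wedge y)-\Phi(z)\Phi(y)\}/\Phi'(z)$ solves Stein's equation

$$F_z-zF=\mathbf 1\{z\le y\}-\Phi(y),$$

and satisfies $|F|\le1$ and $|F_z|\le1$ [18, Lemma 2.3]. Also,

$$F_y=\frac{\Phi'(y)}{\Phi'(z)}\big(\mathbf 1\{y<z\}-\Phi(z)\big),\qquad|yF_y|\le1+|z|.$$

For $|y|\ge|z|$, this bound holds because $t\Phi'(t)$ is maximal at $t=1$ and decreases afterwards. For $|y|<|z|$, it follows from $1-\Phi(|z|)\le\sqrt{\pi/2}\,\Phi'(z)$.

For all but countably many $x$, we have $P(Z=y,\chi>0)=0$. It suffices to treat these $x$, by right continuity. Since $F$ is locally Lipschitz, integration by parts gives

$$E[\chi ZF]=\sum_jE\big[F\,\mathcal L_j(\chi\gamma_j)+\chi\gamma_jF_y\,\mathcal L_jy+\chi\gamma_jF_z\,\mathcal L_jZ\big]+O(\delta),$$

where $F$ and its derivatives are evaluated at $(Z,y)$.

The first term is $O(\delta)$ because $\mathcal L_jJ=O_*(\delta)$. The same holds for the second term, since $\mathcal L_jy=-\alpha y\,\mathcal L_jV/V$. On the support of $\chi$, Lemma 3.2 and (12) give $\mathcal L_jZ=(J\gamma)_j+O_*(\delta)$. As $\gamma^\top J\gamma=1$, the third term sums to $E[\chi F_z]+O(\delta)$. Stein's equation now yields (15).

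Finally, apply Lemma 3.3. Its remainder is absorbed by shifting $x$ by $O(\delta)$, since $x\mapsto E[\chi\Phi(xV^{-\alpha})]$ is uniformly Lipschitz. The choice $\alpha=1/2$, $\tilde V=V$ gives Proposition 3.4. The choice $\alpha=0$, $\tilde V=\hat V$ gives (7). $\square$

### B.5. Proof of Theorem 3.5

The functions $A\mapsto\chi(A)\Phi(x/\sqrt{w^\top A^{-1}w})$ have first and second derivatives bounded uniformly in $x$ and unit $w$. Expanding at $\mathcal F\in\{\mathcal I,\mathcal I_n\}$ in Proposition 3.4 gives

$$\Delta_n(\hat\theta_n,\theta;\mathcal F)\le C\big(\delta+\|EJ-\mathcal F\|+E\|J-\mathcal F\|^2\big).$$

For $\mathcal F=\mathcal I_n$, Lemma 3.2 bounds this by $C(\delta+n^{2a-2})$. For $\mathcal F=\mathcal I$, Proposition 2.3 adds $C(\delta+n^{-2H})$. These are the stated rates, and (7) was proved in B.4. $\square$

## Appendix 3. Proofs of the Lower Bounds

### C.1. Proof of Lemma 4.1

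Let $\Lambda=\log(p_1/p_0)$. For $0\le\operatorname{Re}z\le1$, we have $E_0e^{z\Lambda}=e^{\psi(z)}$, where

$$\psi(z)=\tfrac12\sum_k\{z\log(1-\mu_k)-\log(1-z\mu_k)\}.$$

Since $b(y)=E_0[e^{\Lambda/2}e^{-|\Lambda-y|/2}]$, Fourier inversion of $e^{-|x|/2}$ gives

$$b(y)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-ity+\psi(1/2+it)}}{t^2+1/4}\,dt.\tag{16}$$

The same formula with $\psi_0(z)=z(z-1)/2$ gives $b_0(y)$, the value for $N(0,1)$ against $N(1,1)$.

We have $\psi(0)=\psi(1)=0$, $\psi'(0)=-j_0/2$ and $\psi'(1)=j_1/2$. Hermite interpolation gives

$$\psi(z)=\tfrac12z(z-1)\{(1-z)j_0+zj_1\}+z^2(z-1)^2\,\psi[0,0,1,1,z].$$

By the Hermite–Genocchi formula, the divided difference is an average of $\frac18\sum_k\mu_k^4(1-\zeta\mu_k)^{-4}$ over $\zeta$ in the convex hull of $0,1,z$. It is $O(Q_4)$ throughout the strip, and equals $(1+o(1))Q_4/8$ for fixed $z$.

Put $\eta=|j_0-1|+|j_1-1|+Q_4$ and $z=1/2+it$. Then $|\psi-\psi_0|\le C\eta(1+t^4)$ for all $t$. For fixed $t$,

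$$\frac{\psi-\psi_0}{t^2+1/4}=\frac{2-j_0-j_1}4-\frac{it(j_1-j_0)}2+\frac{Q_4}8\Big(t^2+\frac14\Big)+o(\eta).\tag{17}$$

To justify integration, note that $j_0\to1$ implies $\sum_k\mu_k^2\to2$. For any fixed $\mu_*>0$, concavity of the logarithm gives, eventually,

$$|e^{\psi(z)}|\le\prod_k(1+t^2\mu_k^2/4)^{-1/4}\le(1+t^2\mu_*^2/4)^{-1/(4\mu_*^2)}.$$

For small $\mu_*$, this is at most $C(1+|t|)^{-6}$. Since $|e^\psi-e^{\psi_0}|\le|\psi-\psi_0|\max(|e^\psi|,|e^{\psi_0}|)$, dominated convergence allows us to insert (17) into (16).

Let

$$u(y)=\frac1{2\pi}\int_{\mathbb R}e^{-ity+\psi_0}\,dt=(2\pi)^{-1/2}e^{-1/8-y^2/2}.$$

The multipliers $-it$ and $t^2+1/4$ produce $-yu(y)$ and $(5/4-y^2)u(y)$. Taking $y=\pm1$ proves the lemma. $\square$

### C.2. Proof of Lemma 4.2

Let $k=N-n$, a multiple of $T$. Drive both the causal solution $X$ and a solution $X'$ with $X'_{-k}=0$ by the same noise. The two records on $[0,n]$ are the same function of $(X_0,\epsilon_1,\dots,\epsilon_n)$ and $(X_0',\epsilon_1,\dots,\epsilon_n)$, respectively.

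Condition on $(\epsilon_t)_{t\ne0}$. Then $X_0$ and $X'_0$ are normal with common variance $(\int1/f)^{-1}\ge c$, by Kolmogorov's interpolation formula. Their means differ by at most $\omega^k|X_{-k}|$. The total variation distance is therefore at most $C\omega^k=o(1/n)$. $\square$

### C.3. Proof of Theorem 4.3

The upper bounds are in Theorem 3.5. For the lower bounds we work under (Z) with sample size $N$. Here $N=n$ if the original experiment is (Z), and $N$ is given by Lemma 4.2 if it is (S). Let $\mathcal F$ be the chosen normalization.

**Choice of two points.** For $h=(v,0)$, let $\iota(\phi,v)$ be the derivative of $h^\top\mathcal I(\phi,H)h$ with respect to $\phi$ in the direction $v$. If $v=\mathbf 1$ and $\phi=t\mathbf 1$, then (6) equals $1/(1-t^2)$. So the analytic function $\iota(\cdot,\mathbf 1)$ is not identically zero, and it is nonzero at some interior point $\phi_0$ of $\mathcal U$.

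Put $\theta_0=(\phi_0,H)$. By perturbing and rescaling $\mathbf 1$, choose $v$ such that $\iota=\iota(\phi_0,v)\ne0$, $h^\top\mathcal I(\theta_0)h=1$, and $v$ is not neutral if $H\ne1/2$. Set

$$h_n=(v_n,0)=\frac h{\sqrt{h^\top\mathcal F(\theta_0)h}},\qquad w=\mathcal F(\theta_0)h_n,\qquad\theta_1=\theta_0+\delta h_n.$$

Then $h_n\to h$ and $w^\top h_n=1$.

**The information quantities.** By Lemma 2.1, the derivatives of $\mathcal I_n$ in $\phi$ up to order two are uniformly bounded. Since $\mathcal I_n\to\mathcal I$ locally uniformly, the first derivatives also converge. Thus $\tau_i=(w^\top\mathcal F(\theta_i)^{-1}w)^{-1}$ satisfies

$$\tau_0=1,\qquad\tau_1=1+\iota\delta+o(\delta).$$

Let $P_i$ be the law at $\theta_i$. The log-likelihood is quadratic in $\phi$, so $j_i=(N/n)\,h_n^\top\mathcal I_N(\theta_i)h_n$ exactly. Hence

$$j_0=1-\beta+o(\delta),\qquad j_1-j_0=\iota\delta+o(\delta),$$

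where $\beta=\beta_N(v)$ if $\mathcal F=\mathcal I$, and $\beta=0$ if $\mathcal F=\mathcal I_n$.

With $M=M_{v_n}(\theta_0)$, the $\mu_k$ are the eigenvalues of $\delta(M+M^\top)-\delta^2M^\top M$. They tend uniformly to zero, since $\delta\|M\|\to0$. If $H\ne1/2$, then $\|M\|\ge cn^{a/2}$ by Lemma 2.2, while $\|M^2\|\le Cn^{a/2}$ by Lemma 2.1(iii). The inequality

$$\|M+M^\top\|\,\|M\|\ge\|M\|^2-\|M^2\|$$

then gives $\max_k|\mu_k|\ge cn^{(a-1)/2}$. Consequently $Q_4\ge cn^{2a-2}$.

**The test.** Given an estimator, let $\Delta$ be the larger of its Kolmogorov errors at $\theta_0$ and $\theta_1$. Under $P_i$, the statistic $\zeta=\sqrt n\,w^\top(\tilde\theta_n-\theta_0)$ is within $\Delta+o(1/n)$ of $N(i,1/\tau_i)$ in Kolmogorov distance. For $y=\pm1$,

$$\begin{aligned}b(y)&\le e^{y/2}P_0(\zeta>y+\tfrac12)+e^{-y/2}P_1(\zeta\le y+\tfrac12)\\&\le b_0(y)+\tfrac12c_*(y-\tfrac12)\iota\delta+3\Delta+o(\delta).\end{aligned}$$

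On the other hand, Lemma 4.1 gives

$$b(y)=b_0(y)+c_*\Big\{\frac\beta2-\frac{\iota\delta}4-\frac{y\iota\delta}2+\frac{Q_4}{32}\Big\}+o(\beta+\delta+Q_4).$$

Taking $y=-\operatorname{sign}\iota$, we obtain

$$3\Delta\ge(c_*-o(1))\Big(\frac\beta2+|\iota|\delta+\frac{Q_4}{32}\Big),$$

where the $o(1)$ does not depend on the estimator. Hence $\Delta\ge c(\delta+n^{2a-2})$ for both normalizations. When $\mathcal F=\mathcal I$ and $H\le1/4$, Proposition 2.3 also gives $\Delta\ge cn^{-2H}$. $\square$

### C.4. Proof of Theorem 4.4

Theorem 3.5 gives $\mathcal S_n(w^\top\hat\theta_n)\le Cn^{-\kappa(H_0)}$ under both (S) and (Z). We prove the remaining assertions first under (Z). Note that $\kappa(H_0)<1/2$.

**The shortfall of the likelihood estimator.** For $\theta$ in the support of $\pi_n$, put $h=(v,s)=\mathcal I(\theta)^{-1}w/\sigma(\theta)$ and $W=h^\top Jh$. Cauchy–Schwarz gives $\sigma(\theta)^2\le VW$ when $J$ is positive definite.

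The function $x\mapsto\Phi(z\sqrt x)$ is increasing and has negative second derivative on $(0,\infty)$. Expand it at $x=1$, on the support of $\chi$. By Proposition 3.4, the coverage probability of $w^\top\hat\theta_n$ is at most

$$2\Phi(z)-1-c_1(1-EW)-c_2\operatorname{Var}W+O(\delta),\qquad c_1,c_2>0.$$

Here $1-EW=\beta_n(v)+O(\delta)$. If $H_0<1/4$, then $\beta_n(v)\ge cn^{-2H}$.

If $H_0>7/8$, we use $\beta_n\ge0$ and bound the variance. By B.2, $W-\delta^2|M_v\xi|^2$ has standard deviation $O(\delta)$. Lemma 2.2 then gives

$$\sqrt{\operatorname{Var}W}\ge\delta^2\|M_v\|^2-C\delta\ge cn^{2H-2}.$$

Since $|H-H_0|\log n\to0$ on the support of $\pi_n$, both cases give

$$\mathcal S_n(w^\top\hat\theta_n)\ge cn^{-\kappa(H_0)}.\tag{18}$$

**Comparison with other estimators.** Draw $\theta$ from $\pi_n$. With probability $1-n^{-1/2+o(1)}$, the events of B.3 hold, and the ball of radius $\delta\log n$ about $\hat\theta_n$ lies inside the support of $\pi_n$. By (14), for all $\theta'$ in that support,

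$$\ell_n(\theta')-\ell_n(\hat\theta_n)=-\frac n2(\theta'-\hat\theta_n)^\top\hat J(\theta'-\hat\theta_n)+O\big(n|\theta'-\hat\theta_n|^3\log^Cn\big).$$

On the small ball the remainder is $O(\delta\log^Cn)$. Outside it the whole expression is at most $-cn|\theta'-\hat\theta_n|^2$. The posterior is therefore within $O(\delta\log^Cn)$ of $N(\hat\theta_n,\hat J^{-1}/n)$ in total variation.

Replacing $\sigma(\theta')$ by $\sigma(\hat\theta_n)$ changes posterior coverage by the same order. Among intervals of a given length, a normal law gives the most mass to the one centred at its mean. Averaging over the data, we find that, uniformly over all estimators,

$$\mathcal S_n(\tilde\psi_n)\ge\mathcal S_n(w^\top\hat\theta_n)-n^{-1/2+o(1)}.$$

Together with (18), this proves both assertions under (Z).

Under (S), Lemma 4.2 converts any estimator into one based on a sample of size $N$ under (Z), at a cost of $o(1/n)$. The two steps above apply to that sample, with the same prior and with $z$ replaced by $z\sqrt{N/n}=z+o(\delta)$. They give the lower bound $cn^{-\kappa(H_0)}$. $\square$
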